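\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\SOR}{\mathrm{SO}_{\mathbb{R}}}
\newcommand{\SOI}{\mathrm{SO}_{[0,1]}}
\newcommand{\bn}{{\sim}}
\newcommand{\pind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cpind}{{\pind_{\mathrm c}}}
\newcommand{\dep}{{=}}
\newcommand{\eH}{\mathrm{H}}
\newcommand{\tu}[1]{\mathbf{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\on}[1]{\langle #1\rangle}
\newcommand{\const}{\mathrm{const}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\midp}{\operatorname{mid}}

\title{Probabilistic atoms that capture second-order logic over the reals with the Boolean negation}
\author{Claude}
\date{Autonomous unpublished manuscript}
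\titlerunning{Probabilistic atoms and the Boolean negation}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Hannula, Hirvonen, Kontinen, Mahmood, Meier and Virtema proved that probabilistic independence logic with the Boolean negation is equivalent to $\SOR(+,\times)$, second-order logic over the reals. We determine all sets of atoms for which this equivalence holds over finite structures with at least two elements. The atoms must be definable in $\SOR(+,\times)$, and some finite subset must meet two conditions at every domain size: some atom is not semilinear, and every nontrivial permutation of the domain, applied to part of a team, can change the truth value of some atom. These conditions are also sufficient. In particular, marginal independence of two single variables is enough. We give similar criteria for defining dependence and marginal identity atoms. Finally, we show that entropy logic with the Boolean negation is equivalent to $\SOR(+,\times,\log)$, and is strictly stronger on open formulas than independence logic with the Boolean negation.
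\end{abstract}

\section{Introduction}

In probabilistic team semantics, developed by Durand et al.~\cite{DHKMV18}, a formula is evaluated on a probability distribution over assignments. A logic is obtained by choosing \emph{atoms}, which are basic properties of distributions, and closing them under the first-order connectives and quantifiers. The usual choices are functional dependence, marginal identity and conditional independence. Their strength is measured by second-order logics that quantify real-valued functions on a finite structure, in the framework of metafinite model theory~\cite{GG98}.

Without the Boolean negation $\bn$, probabilistic independence logic corresponds to a fragment of existential second-order logic over the reals~\cite{HKBV20}. Its conditional atoms can be replaced by marginal independence of tuples~\cite{HHKKV19}, but not by atoms that are relational or closed under convex combinations~\cite{HV22}. With the Boolean negation, Hannula et al.~\cite[Thm.~8]{HHKMMV} proved that
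\begin{equation}\label{eq:old}
\FO(\cpind,\bn)\equiv\SOR(+,\times).
\end{equation}
This is a quantitative counterpart of the correspondence between team logic and second-order logic~\cite{KN11}. Their translation uses independence atoms of unbounded arity, and it obtains multiplication from the product in the definition of independence. They also introduced entropy atoms and proved the inclusion $\FO(\eH,\bn)\le\SOR(+,\times,\log)$.

In this paper, we determine exactly which atoms can take the place of independence in~\eqref{eq:old}, over finite structures with at least two elements. Call a set of atoms \emph{faithful} if it can notice every nontrivial permutation of the domain applied to part of a team. Call it \emph{nonlinear} if some member is not a Boolean combination of linear inequalities. We prove that $\FO(\D,\bn)\equiv\SOR(+,\times)$ if and only if the atoms of $\D$ are definable in $\SOR(+,\times)$ and some finite subset of $\D$ is faithful and nonlinear at every domain size (Theorem~\ref{thm:main}). The equivalence~\eqref{eq:old} is a special case and is not used in the proof.

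This result follows from a three-level classification (Theorem~\ref{thm:levels}). Its first two levels cover arbitrary finite sets of atoms. The third assumes that the atoms are \emph{tame}, that is, definable at each size in an o-minimal expansion of the real field. Entropy atoms are tame, and so we can also turn the inclusion above into an equivalence.

The main difficulty is to recover multiplication from an unknown nonlinear set. The closest earlier result is due to Marker, Peterzil and Pillay~\cite{MPP92}: over the ordered real vector space, a semialgebraic set that is not semilinear defines multiplication on bounded intervals. We borrow their idea of comparing derivatives by comparing germs; see also~\cite{HW}. Their defining formula depends on the set. An atom, however, supplies a different set at each domain size, in unbounded dimension, and we need one formula for all of them. We obtain it by using the fact that subteams are renormalized, so that every atom defines a cone.

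Table~\ref{tab:results} summarizes the equivalences.

\begin{table}
\centering
\begin{tabular}{l@{\quad}l@{\quad}l}\toprule
Finite set of atoms $\D$ & $\FO(\D,\bn)$ is equivalent to & \\\midrule
faithful and quantitative & $\SOI(+,\D)$ & Thm.~\ref{thm:levels}\\
faithful, nonlinear and tame & $\SOR(+,\times,\D)$ & Thm.~\ref{thm:levels}\\\midrule
$x\approx y$ & $\SOI(+)$ & Cor.~\ref{cor:small}\\
$x\pind y$ & $\SOR(+,\times)$ & Cor.~\ref{cor:small}\\
$\sum_a\Pr(x=a)^2\le 1/2$ (sizes $\ge3$) & $\SOR(+,\times)$ & Cor.~\ref{cor:small}\\
$\eH(x_1x_2)=\eH(y_1y_2)$ & $\SOR(+,\times,\log)$ & Thm.~\ref{thm:entropy}\\\bottomrule
\end{tabular}
\medskip
\caption{Equivalences over finite structures with at least two elements. The conditions in the first two rows are given in Definition~\ref{def:conditions}.}\label{tab:results}
\end{table}

\section{Preliminaries}

All structures are finite and relational, contain equality, and have at least two elements. We write $A$ for the domain of $\A$ and $n$ for $|A|$.

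A \emph{weight vector} on a finite set is a function $\mu$ from that set to $\R_{\ge0}$. Its total weight is $|\mu|$, and it is a \emph{distribution} if $|\mu|=1$. The unit vector at $a$ is $\one_a$. A permutation $\pi$ of $A$ acts coordinatewise on $A^k$, and linearly on weight vectors by $\pi\one_{\tu a}=\one_{\pi\tu a}$. A \emph{cone} is a subset of $\R^N$, not necessarily convex, that is closed under multiplication by positive reals. We write $\|\cdot\|$ for the maximum norm.

\subsection{Probabilistic team semantics}

A \emph{probabilistic team} $\X$ is a distribution on the assignments from a finite set of variables to $A$. For a first-order formula $\delta$, let $\Pr(\delta)$ be the total weight of the assignments that satisfy $\delta$. The \emph{weight vector of $\tu u$ on $\delta$} is $\tu a\mapsto\Pr(\delta\wedge\tu u=\tu a)$.

An \emph{extension} of $\X$ by fresh variables is a team over the enlarged set of variables whose marginal on the old ones is $\X$. In the \emph{uniform extension} $\X(A/x)$, the variable $x$ is uniformly distributed and independent of the old variables. If a variable is not fresh, it is first marginalized out.

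\subsection{Semilinear sets and o-minimality}

A subset of $\R^N$ is \emph{semilinear} if it is a finite Boolean combination of affine half-spaces with real coefficients. Semilinear sets are closed under linear images and preimages, by Fourier--Motzkin elimination.

An expansion of the real field is \emph{o-minimal} if every subset of $\R$ definable in it, with parameters, is a finite union of points and intervals. Examples are the real field itself, whose definable sets are the semialgebraic sets, and its expansion by the exponential function~\cite{Wilkie96}. We use the following facts about sets definable in an o-minimal expansion of the real field; see \cite[Chs.~3, 4, 7]{vdD98} and \cite[Sect.~4]{vdDM96}.
\begin{enumerate}[(O1)]
\item A definable set has finitely many connected components.
\item A definable set has a finite partition into definable $C^2$-cells. Up to a permutation of coordinates, such a cell of dimension $d$ is the graph of a $C^2$ map on an open subset of $\R^d$.
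\item The dimension of a finite union of definable sets is the maximum of their dimensions, and $\dim(\overline Y\setminus Y)<\dim Y$ for nonempty definable $Y$. In particular, the relative boundary of a definable subset of a $d$-dimensional affine space has dimension less than $d$.
\end{enumerate}

\section{Generalized atoms with Boolean negation}

We use the probabilistic version of the generalized atoms of~\cite{Kuusisto15}. An \emph{atom} $D$ of arity $k\ge1$ assigns to each finite set $A$ a set $D_A$ of distributions on $A^k$, invariantly under bijections. No connection between different domain sizes is assumed. Put
\[
\hat D_A:=\{t\mu\mid t>0,\ \mu\in D_A\}.
\]
This cone is semilinear exactly when $D_A$ is. We write $\mu\simeq_D\nu$ if both or neither of $\mu,\nu$ belong to $\hat D_A$.

For a set $\D$ of atoms, the formulas of $\FO(\D,\bn)$ are built from first-order literals and expressions $D(\tu x)$ with $D\in\D$, using $\bn,\wedge,\vee,\exists,\forall$. Satisfaction in a structure $\A$ is defined as follows.
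\begin{itemize}
\item $\X$ satisfies a literal iff every assignment in its support does.
\item $\X\models D(\tu x)$ iff the distribution of $\tu x$ belongs to $D_A$.
\item $\X\models\bn\phi$ iff $\X\not\models\phi$, and $\X\models\phi\wedge\psi$ iff $\X$ satisfies both formulas.
\item $\X\models\phi\vee\psi$ iff $\X\models\phi$, or $\X\models\psi$, or $\X=t\Y+(1-t)\Y'$ with $0<t<1$, $\Y\models\phi$ and $\Y'\models\psi$.
\item $\X\models\exists x\phi$ iff some extension of $\X$ by $x$ satisfies $\phi$.
\item $\X\models\forall x\phi$ iff $\X(A/x)\models\phi$.
\end{itemize}
This is the semantics of~\cite{HHKMMV}, with degenerate splits treated as in the proof of Theorem~9 there. By the usual inductions, truth depends only on the distribution of the free variables, and a first-order formula holds iff it holds at every assignment in the support. We therefore assume that quantified variables are fresh.

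Three standard families of atoms will serve as benchmarks. The dependence atom $\dep(\tu x,\tu y)$ says that $\tu x$ determines $\tu y$ on the support; for empty $\tu x$ it is the \emph{constancy} atom. The marginal identity atom $\tu x\approx\tu y$ says that the two tuples have the same distribution. The atom $\tu y\pind_{\tu x}\tu z$ says that $\tu y$ and $\tu z$ are independent given $\tu x$. The corresponding logics, with all arities allowed, are $\FO(\dep(\cdot),\bn)$, $\FO(\approx,\bn)$ and $\FO(\cpind,\bn)$.

We write $L\le L'$ if every formula of $L$, possibly with free variables, has an equivalent in $L'$ over the same vocabulary. A comparison \emph{over $K$}, where $K\subseteq\{2,3,\dots\}$, considers only structures whose size is in $K$. A single translated formula must work for all these sizes.

\begin{definition}\label{def:conditions}
Let $|A|=n$. A permutation $\pi$ of $A$ is \emph{invisible} to $\D$ if $\mu+\nu\simeq_D\mu+\pi\nu$ for all $D\in\D$ and all weight vectors $\mu,\nu$. At size $n$, the set $\D$ is
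\begin{enumerate}[(i)]
\item \emph{faithful} if only the identity is invisible to $\D$;
\item \emph{quantitative} if some $D_A$ separates two distributions with the same support;
\item \emph{nonlinear} if some $D_A$ is not semilinear;
\item \emph{tame} if each $D_A$ is definable in some o-minimal expansion of the real field.
\end{enumerate}
\end{definition}

A nonlinear set of atoms is quantitative, since the distributions with a given support form a semilinear set. The invisible permutations form a group, because $\mu+\nu\simeq_D\mu+\pi\nu\simeq_D\mu+\pi'\pi\nu$ for invisible $\pi,\pi'$. Invariance of atoms under bijections makes it a normal subgroup of the symmetric group.

\begin{example}\label{ex:standard}
Let $x,y$ be single variables, and let $\pi a=b\ne a$.

Constancy of $x$ is faithful at every size, since it holds of $\one_a+\one_a$ and fails of $\one_a+\pi\one_a$.

The atom $x\approx y$ holds of $\one_{ab}+\one_{ba}$. It fails of $\one_{ab}+\pi\one_{ba}$ and of $2\cdot\one_{ab}+\one_{ba}$. So it is faithful and quantitative at every size.

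The atom $x\pind y$ holds of $\one_{aa}+\one_{aa}$ and fails of $\one_{aa}+\pi\one_{aa}$. The symmetric distributions on $\{a,b\}^2$ that satisfy it form the parabolic arc $(p^2,p(1-p),p(1-p),(1-p)^2)$. So it is faithful and nonlinear at every size.

The atom $\Pr(x=y)=\Pr(y=z)^2$ is nonlinear, but every permutation is invisible to it.
\end{example}

None of the first three properties can be created by the logical operations. For propositional marginal identity atoms, part (iii) below is implicit in the translation to additive arithmetic in~\cite{HHKKV19}.

\begin{proposition}\label{prop:invariance}
Suppose that an atom $D'$ is defined at size $n$ by a formula of $\FO(\D,\bn)$ whose only relation symbol is equality. If $\{D'\}$ is (i)~faithful, (ii)~quantitative, or (iii)~nonlinear at $n$, then $\D$ has the same property at $n$.
\end{proposition}
\begin{proof}
For a formula $\phi(v_1,\dots,v_m)$, let $C_\phi$ be the cone of nonzero weight vectors on $A^m$ whose normalization satisfies $\phi$. Negation and conjunction correspond to relative complement and intersection, and
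\[
C_{\phi\vee\psi}=C_\phi\cup C_\psi\cup(C_\phi+C_\psi).
\]
The cone $C_{\exists x\phi}$ is the image of $C_\phi$ under marginalization, and $C_{\forall x\phi}$ is its preimage under uniform extension. The cone $C_{D(\tu x)}$ is the preimage of $\hat D_A$ under the map that takes the weight vector of $\tu x$. All these maps are linear. Hence, if every $D_A$ is semilinear, so is every $C_\phi$. This proves (iii).

For (i), let $\Pi$ be the group of permutations invisible to $\D$, and write $\mu\asymp\nu$ if $\mu$ and $\nu$ give the same weight to every $\Pi$-orbit. For (ii), assume that $\D$ is not quantitative, and write $\mu\asymp\nu$ if the supports agree. In each case it suffices to show that every $C_\phi$ is a union of $\asymp$-classes.

This holds for literals. It holds for $\hat D_A$: in case (i), invisibility lets us move all weight to fixed representatives of the orbits. Taking the weight vector of $\tu x$ preserves $\asymp$. So does uniform extension: in case (i), the number of extensions of $\tu a$ in a given orbit depends only on the orbit of $\tu a$. This handles atoms and $\forall$, while $\bn$ and $\wedge$ are immediate.

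For $\vee$ and $\exists$, let $\mu\asymp\nu$. We must transfer a decomposition $\mu=\mu_1+\mu_2$, or an extension $\mu'$ of $\mu$, to an equivalent one for $\nu$. Read $0/0$ as $0$. In case (ii), multiply all weights lying over $\tu a$ by $\nu(\tu a)/\mu(\tu a)$. In case (i), let $O$ be the orbit of $\tu a$ and put $\nu_l(\tu a):=\nu(\tu a)\mu_l(O)/\mu(O)$. Likewise, for each orbit $O'\subseteq A^{m+1}$ that projects onto $O$, give weight $\nu(\tu a)\mu'(O')/\mu(O)$ to one extension of $\tu a$ in $O'$. Then $\nu=\nu_1+\nu_2$ with $\nu_l\asymp\mu_l$, and the second construction gives an extension $\nu'\asymp\mu'$ of $\nu$. \qed
\end{proof}

\section{Metafinite logics}

The logic $\SOR(+,\times,\D)$ has first-order variables ranging over $A$ and function variables ranging over maps $A^m\to\R$, where $m\ge0$. Numerical terms are built from $0$, $1$ and expressions $g(\tu x)$ by $+$ and $\times$. The atomic formulas are first-order atoms, inequalities between terms, and expressions $D(g)$, which mean $g\in\hat D_A$. All Boolean connectives and both kinds of quantifiers are allowed.

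The logic $\SOI(+,\D)$ is defined in the same way, except that it has no multiplication and its function variables take values in $[0,1]$. We omit $\D$ when it is empty. Since $0$, $1$ and $\le$ are definable from $+$ and $\times$, our $\SOR(+,\times)$ is equivalent to the logic of that name in~\cite{HHKMMV}.

As there, a team formula $\phi(\tu v)$ is equivalent to a metafinite sentence $\psi(f)$ if they have the same truth value whenever $f$ is the distribution of $\tu v$. All comparisons below concern such properties of a structure and a distribution.

Both logics can quantify relations, as $\{0,1\}$-valued functions. They can therefore define a sum over tuples by quantifying a linear order and the sequence of partial sums, as in \cite[Prop.~6]{HHKMMV}. In $\SOI(+)$ this works whenever the sum is at most $1$.

This section proves the following theorem.

\begin{theorem}\label{thm:mult}
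If a finite set $\D$ is tame and nonlinear at every $n\in K$, then $\SOI(+,\D)\equiv\SOR(+,\times,\D)$ over $K$.
\end{theorem}

The nonlinear part of a set may lie at the end of a long chain of linear faces. We first show that one fixed definition reaches it. Call $C\subseteq\R^N$ \emph{conical at $p$} if
\[
p+v\in C\iff p+v/2\in C\qquad\text{for all sufficiently small }v.
\]
Let $Z(C)$ be the set of points at which $C$ is not conical. Half-spaces, and hence all semilinear sets, are conical everywhere. If $C$ is a cone, then so is $Z(C)$.

\begin{lemma}\label{lem:patch}
Let $C\subseteq\R^N$ be definable in an o-minimal expansion of the real field and not semilinear. Then there are a partition of the coordinates into sets $I,J$ and an open box $B=B_I\times B_J$ such that $Z(C)\cap B$ is the graph of a $C^2$ map $G\colon B_I\to B_J$. Moreover, for some $i\in I$ and $j\in J$, the gradient of $\partial_iG_j$ vanishes nowhere on $B_I$.
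\end{lemma}
\begin{proof}
Consider the finite families of affine subspaces whose removal from $C$ leaves a semilinear set. The family $\{\R^N\}$ is one. Choose such a family that minimizes first the largest dimension $d$ of a member, and then the number of members of dimension $d$. Since $C$ is not semilinear, the family is nonempty and $d\ge1$.

Let $L$ be a member of dimension $d$ and $W$ the union of the other members. Thus $S:=C\setminus(W\cup L)$ is semilinear. Let $T_0$ be the boundary of $C\cap L$ relative to $L$, and put $T:=T_0\setminus W$. By (O3), $\dim T<d$.

We claim that $T$ is not covered by finitely many hyperplanes of $L$. Each other member of the family meets $L$ in a proper affine subspace or not at all. So, if the claim fails, a finite union $U$ of hyperplanes of $L$ covers both $T_0$ and $W\cap L$. The set $L\setminus U$ is a finite union of convex semilinear chambers. Each chamber misses $T_0$, so it is contained in $C$ or disjoint from $C$. Therefore
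\[
C\setminus(W\cup U)=S\cup((C\cap L)\setminus U)
\]
is semilinear. Replacing $L$ by these hyperplanes contradicts minimality. This proves the claim.

Call $p\in T$ \emph{regular} if, in some open box $B_I\times B_J$ around $p$, the set $T$ is the graph of a $C^2$ map $B_I\to B_J$. The regular points form a definable set. They are also dense in $T$. Indeed, partition a nonempty intersection of $T$ with an open box into $C^2$-cells by (O2), and take a cell of largest dimension. By (O3), it has a point outside the closures of the other cells, and this point is regular.

Suppose that all the maps witnessing regularity are affine. Then near each regular point, $T$ coincides with a unique affine subspace of $L$, of dimension less than $d$. This subspace is locally constant on the set of regular points, so by (O1) only finitely many subspaces occur. By density they cover $T$, contrary to the claim.

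Hence one of the maps, say $G$, has a nonzero second derivative $\partial_l\partial_iG_j$ at some point. Shrink its box $B$ around the corresponding point of $T$ so that this derivative vanishes nowhere and $B$ misses the closed set $W$. It remains to show that $Z(C)\cap B=T\cap B$.

Near a point of $B\setminus T$, the set $C$ coincides with $S$ or with $S\cup L$. So $C$ is conical there. Conversely, suppose that $C$ is conical at $q\in T\cap B$. Halving distances from $q$ is a homeomorphism of $L$, so $C\cap L$ and its relative boundary $T_0$ are conical at $q$ too. With $x=q_I$, iteration gives
\[
G(x+u)-G(x)=2^m\bigl(G(x+2^{-m}u)-G(x)\bigr)
\]
for all small $u$ and all $m\ge0$. The right-hand side tends to $G'(x)u$. Thus $G$ is affine near $x$, a contradiction. \qed
\end{proof}

Fix a $k$-ary atom $D$ and identify $\R^{A^k}$ with $\R^N$. In $\SOI(+,\{D\})$, we represent a vector in $[-3,3]^N$ as $3(g-h)$ with $[0,1]$-valued $g,h$, and similarly for numbers in $[-3,3]$. This vector lies in $\hat D_A$ iff $D(g')$ holds for some $g'$ with $g'+h=g$. We can quantify such vectors and numbers, coordinates, sets of coordinates, and linear orders of the coordinates. We can also express vector addition, comparisons of entries, and the maximum norm. None of these formulas depends on $A$.

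\begin{lemma}\label{lem:slopes}
There is a formula $\eta(t,s;P)$ of $\SOI(+,\{D\})$, with a tuple of parameters $P$, that has the following property. If $\{D\}$ is tame and nonlinear at $|A|$, then for infinitely many $\lambda\in[-1,1]$ some value of $P$ makes $\eta$ define the graph of $t\mapsto\lambda t$ on $(0,1]$.
\end{lemma}
\begin{proof}
We define infinitely many disjoint cones by one formula, and then select a ray in each of them.

\emph{Disjoint cones.} Put $Z:=Z(\hat D_A)$ and apply Lemma~\ref{lem:patch}. Since $Z$ is a cone, we may rescale so that $B\subseteq[-1,1]^N$. Let
\[
V:=\{v\mid v_i>0\text{ and }v_l=0\text{ for all }l\in I\setminus\{i\}\}.
\]
For every $q\in\R^N$, define
\[
\sigma(q):=\inf_{\varepsilon>0}\ \sup\{v_j/v_i\mid v\in V,\ \|v\|<\varepsilon,\ q+v\in Z\},
\]
where $\sup\emptyset=-\infty$. Then $\sigma(tq)=\sigma(q)$ for $t>0$. For $p\in Z\cap B$ we have $\sigma(p)=\partial_iG_j(p_I)$. So the restriction of $\sigma$ to $Z\cap B$ is continuous and has no local maximum.

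The definition of $\sigma$ uses division, but the following relation does not. Write $q\preceq p$ if there is $\varepsilon\in(0,1]$ such that, for all $v,w\in V$ of norm less than $\varepsilon$,
\[
q+v\in Z,\quad p+w\in Z,\quad v_i=w_i\qquad\text{imply}\qquad v_j\le w_j.
\]
Let $p\in Z\cap B$. The small vectors $w\in V$ with $p+w\in Z$ are precisely the vectors $w(t)=(t\one_i,\,G(p_I+t\one_i)-G(p_I))$ for small $t>0$. As $t\to0$, we have $w(t)\to0$ and $w_j(t)/t\to\sigma(p)$. Hence, for every $q$,
\begin{equation}\label{eq:germs}
\sigma(q)<\sigma(p)\ \Longrightarrow\ q\preceq p\ \Longrightarrow\ \sigma(q)\le\sigma(p).
\end{equation}
If an open box $B'\subseteq B$ meets $Z$, then $\sigma$ does not attain its supremum on $Z\cap B'$. So \eqref{eq:germs} yields
\[
\Gamma(B'):=\{q\mid q\preceq p\text{ for some }p\in Z\cap B'\}=\Bigl\{q\Bigm|\sigma(q)<\sup_{Z\cap B'}\sigma\Bigr\}.
\]
Choose nonzero points $p_1,p_2,\dots\in Z\cap B$ with strictly increasing values of $\sigma$. By continuity, there are open boxes $B_m\subseteq B$ around $p_m$ with $\sigma(p_m)<\sup_{Z\cap B_m}\sigma\le\sigma(p_{m+1})$. The sets
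\[
\Delta_m:=\Gamma(B_{m+1})\setminus\Gamma(B_m)
\]
are then pairwise disjoint definable cones, and $p_{m+1}\in\Delta_m$.

\emph{Selecting rays.} We use a version of o-minimal definable choice \cite[Ch.~6]{vdD98}. For a nonempty bounded definable $Y\subseteq\R$, let $\midp(Y)\in Y$ be the midpoint of its leftmost connected component. Explicitly, $2\midp(Y)=a+b$, where $a=\inf Y$ and $b=\sup\{c\ge a\mid(a,c)\subseteq Y\}$.

Fix a linear order of the coordinates. For a nonempty bounded definable $Y\subseteq\R^N$, induction along this order gives a unique $y\in Y$ such that
\begin{equation}\label{eq:choice}
y_l=\midp\{y'_l\mid y'\in Y\text{ and }y'_r=y_r\text{ for all }r<l\}\quad\text{for every }l.
\end{equation}
Denote it by $\ch(Y)$. Then $\ch(tY)=t\ch(Y)$ for $t>0$. Condition \eqref{eq:choice} is a single formula for all $N$, because $y,y'$ are function variables and $l,r$ are tuples of first-order variables.

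Let $P$ consist of $I,i,j$, two boxes $B',B''$ given by their corners, a linear order of the coordinates, and a coordinate $l_0$. Let $\eta(t,s;P)$ say that $0<t\le1$ and $s=y_{l_0}$ for some $y\in Y$ satisfying \eqref{eq:choice}, where
\[
Y=\{q\in\Gamma(B'')\setminus\Gamma(B')\mid\|q\|=t\}.
\]
Here $\Gamma$ is given by its first description, through $\preceq$. We may bound the radius in the definition of $Z$ by $1$, so all vectors involved have norm at most $3$. Thus $\eta$ is a formula of $\SOI(+,\{D\})$ that does not depend on $A$.

Put $c_m:=\ch\{q\in\Delta_m\mid\|q\|=1\}$. With $B'=B_m$ and $B''=B_{m+1}$, the formula defines $t\mapsto t\,(c_m)_{l_0}$. The vectors $c_m$ are distinct, so their entries take infinitely many values. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:mult}]
The inclusion from left to right follows by restricting quantifiers to $[0,1]$. For the converse, we first define multiplication on $[0,1]$.

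Fix $D\in\D$ and its formula $\eta$. Call $P$ \emph{sound} if $\eta(t,s;P)$ defines a function $h\colon(0,1]\to[-1,1]$ with $h(t+t')=h(t)+h(t')$ whenever $t+t'\le1$. Soundness is expressible in $\SOI(+,\D)$. Put $h(0):=0$.

Every such $h$ is linear. Indeed, $h_0(t):=h(t)-th(1)$ is additive, is bounded by $2$, and vanishes on the rationals. Given $t$ and $m\ge1$, choose a rational $r\ge0$ with $0\le t-r\le1/m$. Then $m|h_0(t)|=|h_0(m(t-r))|\le2$, so $h_0(t)=0$.

Let $\mathrm{mult}_D(x,y,z)$ say that there are four sound parameter tuples, defining $h_1,\dots,h_4$, such that $g:=h_1-h_2$ and $g':=h_3-h_4$ satisfy
\[
g(1)>0,\qquad g(x)=g'(1),\qquad g(z)=g'(y).
\]
If $\kappa,\kappa'$ are the slopes of $g,g'$, these conditions read $\kappa>0$, $\kappa x=\kappa'$ and $\kappa z=\kappa'y$. So on every domain the formula implies $z=xy$.

Suppose that $\{D\}$ is tame and nonlinear at $|A|$, and let $\Lambda$ be the set of slopes of sound tuples. For this fixed $A$, our formulas unfold into first-order formulas over $(\R,+,<,1,\hat D_A)$. Thus $\Lambda$ is definable in an o-minimal structure. It is infinite by Lemma~\ref{lem:slopes}, so it contains an interval. Hence $[0,\varepsilon]\subseteq\Lambda-\Lambda$ for some $\varepsilon>0$. Taking $\kappa=\varepsilon$ and $\kappa'=\varepsilon x$ shows that $\mathrm{mult}_D(x,y,xy)$ holds for all $x,y\in[0,1]$. Consequently $\bigvee_{D\in\D}\mathrm{mult}_D$ defines multiplication on $[0,1]$ at every size in $K$.

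Now take a sentence of $\SOR(+,\times,\D)$. Replace each quantified function $g$ by $(g^+-g^-)/c_g$, where $g^+,g^-$ are $[0,1]$-valued and $c_g\in(0,1]$. Every real function on a finite set has this form. The atom $D(g)$ becomes $g^+-g^-\in\hat D_A$. After clearing denominators and moving negative summands, each inequality compares two sums of monomials in $[0,1]$-valued terms. Each monomial is computed with nullary auxiliary variables and the multiplication just defined. \qed
\end{proof}

\section{Equi-expressivity of $\FO(\D,\bn)$ and $\SOR(+,\times)$}

We can now state the characterization and the classification behind it. In both, $K$ is any subset of $\{2,3,\dots\}$, and all comparisons and definitions are over $K$.

\begin{theorem}\label{thm:main}
Let $\D$ be any set of atoms. Then $\FO(\D,\bn)\equiv\SOR(+,\times)$ if and only if every atom of $\D$ is definable in $\SOR(+,\times)$ and some finite subset of $\D$ is faithful and nonlinear at every $n\in K$.
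\end{theorem}

\begin{theorem}\label{thm:levels}
Let $\D$ be a finite set of atoms.
\begin{enumerate}[1.]
\item $\FO(\dep(\cdot),\bn)\le\FO(\D,\bn)$ if and only if $\D$ is faithful at every $n\in K$.
\item The following are equivalent:
\begin{enumerate}[(a)]
\item $\FO(\approx,\bn)\le\FO(\D,\bn)$;
\item $\D$ is faithful and quantitative at every $n\in K$;
\item $\FO(\D,\bn)\equiv\SOI(+,\D)$.
\end{enumerate}
\item If $\D$ is tame at every $n\in K$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\FO(\cpind,\bn)\le\FO(\D,\bn)$;
\item $\D$ is faithful and nonlinear at every $n\in K$;
\item $\FO(\D,\bn)\equiv\SOR(+,\times,\D)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

We begin with the upper bound. It adapts the translations of~\cite{DHKMV18,HHKMMV} to unnormalized teams, which removes the need for multiplication.

\begin{proposition}\label{prop:upper}
For every set $\D$ of atoms, $\FO(\D,\bn)\le\SOI(+,\D)$. Moreover, $\FO(\approx,\bn)\le\SOI(+)$ and $\FO(\cpind,\bn)\le\SOR(+,\times)$.
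\end{proposition}
\begin{proof}
For $\phi(\tu v)$ we define $\phi^*(f)$ so that, whenever $0<|f|\le1$, it holds iff $f/|f|$ satisfies $\phi$.
\begin{enumerate}[1.]
\item A literal $\delta$ becomes $\forall\tu v(f(\tu v)=0\vee\delta)$.
\item $D(\tu x)$ becomes the statement that $D(g)$ holds for the weight vector $g$ of $\tu x$ under $f$.
\item $\bn$ and $\wedge$ become classical negation and conjunction.
\item $(\phi\vee\psi)^*(f)$ says that $\phi^*(f)$, or $\psi^*(f)$, or $f=g+h$ for some nonzero $g,h$ with $\phi^*(g)$ and $\psi^*(h)$.
\item $(\exists x\phi)^*(f)$ says that $\phi^*(g)$ for some $g$ with $\sum_xg(\tu v,x)=f(\tu v)$ for all $\tu v$. For $\forall x\phi$, require in addition that $g(\tu v,x)$ does not depend on $x$.
\end{enumerate}
These clauses restate the semantics, and all their sums are at most $1$. On a vector of total weight in $(0,1]$, marginal identity is a system of equations between such sums, and conditional independence is a system of homogeneous quadratic equations between them. This gives the last two claims. \qed
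\end{proof}

For the converse, we define constancy and then comparison of probabilities. Until the proof of Theorem~\ref{thm:main}, the set $\D$ is finite.

We write $\Rightarrow$ and $\Leftrightarrow$ for the Boolean connectives built from $\bn$ and $\wedge$. The formula $\forall^*\tu x\,\phi:=\bn\exists\tu x\,\bn\phi$ says that every extension by $\tu x$ satisfies $\phi$. For first-order $\delta$, let $\delta^\neg$ be the negation normal form of $\neg\delta$, and put
\[
\on\delta\phi:=\bn\delta^\neg\wedge(\delta^\neg\vee(\delta\wedge\phi)).
\]
This holds iff $\Pr(\delta)>0$ and the team conditioned on $\delta$ satisfies $\phi$. In particular, $\on\delta D(\tu u)$ holds iff the weight vector of $\tu u$ on $\delta$ lies in $\hat D_A$.

An \emph{event variable} $e$ is a pair of fresh variables. As a formula, $e$ says that they are equal. Since $n\ge2$, an extension can make $e$ true on any prescribed fraction of each assignment. Thus, if $|\mu|\le\Pr(\delta)$, we can choose $e$ and $\tu u$ on the assignments satisfying $\delta$ so that $\tu u$ has weight vector $\mu$ on $\delta\wedge e$. We call this \emph{placing $\mu$ on $\delta$}. It puts no restriction on the choices at other assignments.

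\begin{lemma}\label{lem:const}
There is a formula $\const(x)$ of $\FO(\D,\bn)$ that defines constancy at every size at which $\D$ is faithful.
\end{lemma}
\begin{proof}
A first-order sentence tests whether $n=2$, so we may treat two cases separately.

\emph{Case $n\ge3$.} Let $\tau_{ab}$ be the transposition of $a$ and $b$. The condition $\tu v=\tau_{xy}\tu u$ is first-order. Define
\[
\theta(x,y):=x\ne y\wedge\bigwedge_{D\in\D}\forall^*e\,\tu u\tu v\,\bigl(\tu v=\tau_{xy}\tu u\Rightarrow(\on eD(\tu u)\Leftrightarrow\on eD(\tu v))\bigr).
\]
We claim that $\theta$ holds iff $\{x,y\}$ is the same two-element set throughout the support. If it is, then $\theta$ holds because atoms are invariant under bijections.

Suppose instead that $\tau_{xy}$ takes two different values $\tau,\tau'$ with positive probability. By faithfulness there are $D,\mu,\nu$ with $\mu+\nu\not\simeq_D\mu+\tau\tau'\nu$. Scale $\mu$ and $\nu$ by a common small factor. Place $\mu$ where $\tau_{xy}=\tau$ and $\nu$ where $\tau_{xy}=\tau'$, make $e$ false elsewhere, and set $\tu v=\tau_{xy}\tu u$. On $e$, the weight vectors of $\tu u$ and $\tu v$ are
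\[
\mu+\nu\qquad\text{and}\qquad\tau\mu+\tau'\nu=\tau(\mu+\tau\tau'\nu).
\]
The atom $D$ separates them, so $\theta$ fails. This proves the claim.

Now use the formula $\exists y\exists z(y\ne z\wedge\theta(x,y)\wedge\theta(x,z))$. If $x$ is constant, two other constants witness it. Conversely, it forces $\{x\}=\{x,y\}\cap\{x,z\}$ to be constant.

\emph{Case $n=2$.} Assume that $\D$ is faithful at $2$. Let $A=\{0,1\}$ and $\tau=\tau_{01}$. Some $D$ separates a pair of the form $\mu+\nu$, $\mu+\tau\nu$. Move the weight of $\nu$ one tuple at a time, take a step at which the truth value changes, and rescale. This gives a new $\mu$ and a tuple $\tu a$ with
\[
\mu+\one_{\tu a}\not\simeq_D\mu+\one_{\tau\tu a}.
\]
Choose $m\ge1$ with $2^m\ge|\mu|+1$, and let $\delta:=\bigwedge_{l=1}^mz_l=x$. Let $\gamma$ be the first-order formula stating the following. If $\delta$ fails, then $\tu v=\tu u$. If $\delta$ holds, then $e$ holds, $v_l\ne u_l$ for all $l$, and $u_l=x$ for exactly those $l$ with $a_l=0$. Put
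\[
\chi(x):=\forall z_1\dots\forall z_m\,\forall^*e\,\tu u\tu v\,\bigl(\gamma\Rightarrow(\on eD(\tu u)\Leftrightarrow\on eD(\tu v))\bigr).
\]
The event $\delta$ has probability $2^{-m}$ and is independent of $x$. On it, $\gamma$ forces $(\tu u,\tu v)=(\tu a,\tau\tu a)$ when $x=0$, and $(\tu u,\tu v)=(\tau\tu a,\tu a)$ when $x=1$.

If $x$ is uniform, then under $\gamma$ the tuples $\tu u$ and $\tu v$ have the same weight vector on $e$, so $\chi$ holds. If $x$ is constant, place $2^{-m}\mu$ on $\delta^\neg$. The two weight vectors are then $2^{-m}(\mu+\one_{\tu a})$ and $2^{-m}(\mu+\one_{\tau\tu a})$, in some order, so $\chi$ fails.

A nonconstant $x$ becomes uniform after conditioning on a suitable event, whereas a constant $x$ stays constant. Therefore $\bn\exists e'\on{e'}\chi(x)$ defines constancy. \qed
\end{proof}

At faithful sizes, $\exists^1x\,\phi:=\exists x(\const(x)\wedge\phi)$ and $\forall^1x\,\phi:=\bn\exists^1x\,\bn\phi$ quantify over single elements of $A$.

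The next lemma shows that any quantitative atom can tell two sufficiently small weights apart. The bound depends only on the dimension, and the cone is arbitrary.

\begin{lemma}\label{lem:cone}
Let $C\subseteq\R^N_{\ge0}$ be a cone, and write $\mu\simeq\nu$ if both or neither lie in $C$. Let $0\le\alpha<\beta$ and $\rho>2N\beta$. Suppose that $\mu+\alpha\one_a\simeq\mu+\beta\one_a$ for every coordinate $a$ and every weight vector $\mu$ with $|\mu|\le\rho$. Then membership in $C$ depends only on the support.
\end{lemma}
\begin{proof}
Call a coordinate $a$ \emph{heavy} in $\nu\ne0$ if $\nu_a\ge|\nu|/(2N)$. In that case there is a $t$ with
\begin{equation}\label{eq:t}
|\nu|/\rho<t<\nu_a/\beta.
\end{equation}
Whenever \eqref{eq:t} holds, the hypothesis applies to $\mu=\nu/t-\alpha\one_a$. After scaling by $t$, it gives $\nu\simeq\nu+t(\beta-\alpha)\one_a$.

For real $s$ close to $0$, the pair $\nu'=\nu+s\one_a$, $t'=t-s/(\beta-\alpha)$ also satisfies \eqref{eq:t}. Since $\nu'+t'(\beta-\alpha)\one_a=\nu+t(\beta-\alpha)\one_a$, we get $\nu'\simeq\nu$. So membership in $C$ is locally constant, and hence constant, along any segment in direction $\one_a$ on which $a$ stays heavy.

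Let $\nu^r$ be the vector with entries $\min(\nu_a,r)$. For $r>0$, pass from $\nu^r$ to $\nu^{r/2}$ by lowering the entries above $r/2$ one at a time. The moving entry is at least $r/2$ and the total weight is at most $Nr$, so that entry stays heavy. Thus $\nu^r\simeq\nu^{r/2}$. For large $r$ we have $\nu^r=\nu$. For small $r$, the vector $\nu^r$ is $r$ times the indicator vector of the support of $\nu$. The claim follows. \qed
\end{proof}

\begin{lemma}\label{lem:compare}
For first-order formulas $\delta_1,\dots,\delta_p,\delta'_1,\dots,\delta'_q$, there is a formula of $\FO(\D,\bn)$ that expresses
\[
\sum_{l=1}^p\Pr(\delta_l)\le\sum_{l=1}^q\Pr(\delta'_l)
\]
at every size at which $\D$ is faithful and quantitative.
\end{lemma}
\begin{proof}
Let $k$ be the largest arity in $\D$. First let $\delta,\delta'$ define disjoint events of probability at most $1/(4n^k)$. Let $\gamma$ be the first-order formula stating that, if $\delta\vee\delta'$ holds, then $e$ fails and $\tu u=\tu y$. Define
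\[
\mathrm{eq}(\delta,\delta'):=\bigwedge_{D\in\D}\forall^1\tu y\,\forall^*e\,\tu u\,\bigl(\gamma\Rightarrow(\on{e\vee\delta}D(\tu u)\Leftrightarrow\on{e\vee\delta'}D(\tu u))\bigr).
\]
Under $\gamma$, the possible weight vectors of $\tu u$ on $e$ are exactly those of total weight at most $\rho:=1-\Pr(\delta)-\Pr(\delta')$. So the formula says that
\[
\mu+\Pr(\delta)\one_{\tu a}\simeq_D\mu+\Pr(\delta')\one_{\tu a}
\]
for all $D$, all $\tu a$ and all $|\mu|\le\rho$. This is true if the two probabilities agree. If they differ, let $\beta$ be the larger one. Then $\rho\ge3/4>2n^k\beta$, so by Lemma~\ref{lem:cone} the condition fails for a quantitative atom. Hence $\mathrm{eq}$ expresses equality of the probabilities, and $\exists e'\,\mathrm{eq}(\delta,\delta'\wedge e')$ expresses $\Pr(\delta)\le\Pr(\delta')$.

In general, use $\exists^1$ to name two distinct elements $0,1$, and then apply $\forall$ to a fresh tuple $\tu w$ of length $m:=k+p+q+2$. Take pairwise distinct binary words $\tu c_1,\dots,\tu c_p,\tu c'_1,\dots,\tu c'_q$ of length $m$, and put
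\[
\delta:=\bigvee_l(\delta_l\wedge\tu w=\tu c_l),\qquad
\delta':=\bigvee_l(\delta'_l\wedge\tu w=\tu c'_l).
\]
These events are disjoint. Their probabilities are $n^{-m}$ times the two sums, and so are at most $1/(4n^k)$. The first case applies. \qed
\end{proof}

\begin{proposition}\label{prop:lower}
If $\D$ is faithful and quantitative at every $n\in K$, then $\SOI(+,\D)\le\FO(\D,\bn)$ over $K$.
\end{proposition}
\begin{proof}
Let $\psi(f)$ be a sentence written with $\neg,\wedge,\exists$ and distinct bound variables, where $f$ stands for the distribution of $\tu v=(v_1,\dots,v_k)$. Let $r\ge1$ bound the arities of its function variables. The translation begins by naming an element $0$ with $\exists^1$, and then applies $\forall z_1\dots\forall z_r$.

To each bound function variable $g$ assign an event variable $e_g$. For the free variable $f$, let $e_f$ be the formula $\bigwedge_{l\le k}z_l=v_l$. A team \emph{encodes} the function
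\[
g(\tu a):=n^r\Pr(e_g\wedge\tu z=\tu a0\dots0).
\]
Since $\tu z$ is uniform and independent of $\tu v$, the formula $e_f$ encodes the distribution of $\tu v$. Every extension by $e_g$ encodes a $[0,1]$-valued function. Every such function $g$ arises, by making $e_g$ true on the fraction $g(\tu a)$ of each assignment with $\tu z=\tu a0\dots0$. Extensions do not change the functions already encoded.

Translate $\psi$ as follows, keeping its first-order variables constant in the team.
\begin{enumerate}[1.]
\item First-order atoms are unchanged.
\item An inequality compares two sums of terms $g(\tu x)$, $1$ and $0$. After division by $n^r$, these terms are the probabilities of $e_g\wedge\tu z=\tu x0\dots0$, of $\tu z=0\dots0$, and of $z_1\ne z_1$. Use Lemma~\ref{lem:compare}.
\item For $g$ of arity $m$, the atom $D(g)$ becomes $\on{e_g\wedge\bigwedge_{l>m}z_l=0}D(z_1,\dots,z_m)$. This says that $n^{-r}g\in\hat D_A$.
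\item The symbols $\neg$, $\wedge$, $\exists x$ and $\exists g$ become $\bn$, $\wedge$, $\exists^1x$ and $\exists e_g$.
\end{enumerate}
By induction, using the preceding paragraph for the function quantifiers, each subformula holds of the encoded elements and functions iff its translation holds in the team. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:levels}]
Proposition~\ref{prop:invariance} and Example~\ref{ex:standard} give necessity in part~1 and both implications (a)$\Rightarrow$(b).

If $\D$ is faithful, then by Lemma~\ref{lem:const} the atom $\dep(\tu x,\tu y)$ is equivalent to
\[
\forall^1\tu u\,\bn\on{\tu x=\tu u}\,\bn\bigwedge_l\const(y_l),
\]
a variant of the familiar reduction of dependence to constancy~\cite{AV09}. This completes part~1.

In part~2, (b)$\Rightarrow$(c) is given by Propositions~\ref{prop:upper} and~\ref{prop:lower}. In part~3 it follows from part~2 and Theorem~\ref{thm:mult}, since nonlinear sets of atoms are quantitative. Both implications (c)$\Rightarrow$(a) follow from Proposition~\ref{prop:upper}. \qed
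\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
If the equivalence holds, then every atom of $\D$ is definable in $\SOR(+,\times)$. Moreover, $x\pind y$ is defined by a formula that uses only a finite subset of $\D$. This subset is faithful and nonlinear by Proposition~\ref{prop:invariance} and Example~\ref{ex:standard}.

Conversely, let $\D_0$ be the given finite subset. A definable atom is semialgebraic at each size, so $\D_0$ is tame. Theorem~\ref{thm:levels} and Proposition~\ref{prop:upper} give
\[
\SOR(+,\times)\le\FO(\D_0,\bn)\le\FO(\D,\bn)\le\SOR(+,\times,\D).
\]
Finally, $D(g)$ says that $g$ is a positive multiple of a distribution in $D_A$. This is expressible in $\SOR(+,\times)$. \qed
\end{proof}

In particular, a single atom of very small arity is enough.

\begin{corollary}\label{cor:small}
Let $x,y$ be single variables.
\begin{enumerate}[1.]
\item If $D$ is $x\pind y$, then $\FO(\{D\},\bn)\equiv\FO(\cpind,\bn)\equiv\SOR(+,\times)$.
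\item If $D$ is $x\approx y$, then $\FO(\{D\},\bn)\equiv\FO(\approx,\bn)\equiv\SOI(+)$.
\item If $D$ is the unary atom $\sum_a\Pr(x=a)^2\le1/2$, then $\FO(\{D\},\bn)\equiv\SOR(+,\times)$ over the sizes $n\ge3$, but not at size $2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts 1 and 2 follow from Example~\ref{ex:standard}, Theorem~\ref{thm:levels} and Proposition~\ref{prop:upper}. The third atom is faithful, since it separates $\one_a+\one_a$ from $\one_a+\one_b$ for $a\ne b$. Among the distributions on three given points it defines a disc, so it is nonlinear for $n\ge3$. For $n=2$ it defines a single point. Apply Theorem~\ref{thm:main}. \qed
\end{proof}

The third atom is closed under convex combinations. By~\cite{HV22}, it therefore cannot define independence without the Boolean negation.

The criterion simplifies for \emph{universe independent} atoms: those for which, whenever $A\subseteq A'$, a distribution on $A^k$ lies in $D_A$ iff it lies in $D_{A'}$. The \emph{equality pattern} of a tuple records which of its entries are equal. Call $D$ a \emph{pattern atom} if, for every $A$, membership in $D_A$ depends only on the probabilities of the equality patterns.

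\begin{corollary}
Let $D$ be universe independent and definable in $\SOR(+,\times)$. Then $\FO(\{D\},\bn)\equiv\SOR(+,\times)$ over all sufficiently large structures if and only if $D$ is not a pattern atom and some $D_A$ is not semilinear.
\end{corollary}
\begin{proof}
Every permutation is invisible to a pattern atom, so both conditions are necessary by Theorem~\ref{thm:main}.

Assume that they hold. By universe independence, for all large $n$ the set $D_A$ is not semilinear and separates two distributions with the same pattern probabilities. Let also $n\ge\max(5,k+2)$, where $k$ is the arity of $D$. If the normal subgroup of invisible permutations were nontrivial, it would contain the alternating group, whose orbits on $A^k$ are the equality patterns. Weight could then be moved freely within each pattern without changing the truth value of $D$, a contradiction. So $\{D\}$ is faithful at $n$, and Theorem~\ref{thm:main} applies. \qed
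\end{proof}

\section{Entropy atoms with Boolean negation}

The entropy atom $\eH(\tu x)=\eH(\tu y)$ of~\cite{HHKMMV} says that the distributions of $\tu x$ and $\tu y$ have the same Shannon entropy. The logic $\FO(\eH,\bn)$ has these atoms in all arities. The logic $\SOR(+,\times,\log)$ allows logarithms in terms. We use base $2$ and put $\log x:=0$ for $x\le0$.

\begin{theorem}\label{thm:entropy}
Let $D$ be the atom $\eH(x_1x_2)=\eH(y_1y_2)$. Then
\[
\FO(\cpind,\bn)<\FO(\{D\},\bn)\equiv\FO(\eH,\bn)\equiv\SOR(+,\times,\log),
\]
where strictness is witnessed by an open formula.
\end{theorem}
\begin{proof}
Let $E\subseteq\R^4\times\R^4$ be the set of pairs of distributions on four points that have equal entropy. Fix two elements $0,1\in A$. Then $E$ is the image of the members of $D_A$ supported on $\{0,1\}^4$ under the linear map that takes the marginals of $x_1x_2$ and $y_1y_2$. In particular, $E$ is definable in $\SOR(+,\times,\{D\})$.

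We show that $\log$ is first-order definable in $(\R,+,\times,E)$. Let $h(p)$ be the entropy of $(p,1-p)$. The distribution $\frac12(p,1-p,q,1-q)$ has entropy $1+\frac12(h(p)+h(q))$. So the relation $h(p)+h(q)=h(p')+h(q')$ is definable. Given $x>0$, put $p:=1/(1+x)$. For $t$ close to $0$ there is a unique $q(t)\in(0,1/2)$ with
\[
h(p+t)+h(q(t))=h(p)+h(1/3).
\]
We have $h'(p)=\log((1-p)/p)=\log x$ and $h'(1/3)=1$. By the implicit function theorem, $q'(0)=-\log x$. Derivatives of definable functions are definable, so $\log$ is definable. Unnesting terms now gives
\[
\SOR(+,\times,\log)\le\SOR(+,\times,\{D\}).
\]

The logarithm is not semialgebraic, so neither is $E$, nor any $D_A$. Thus $\{D\}$ is nonlinear at every size, and $D$ is not definable in $\SOR(+,\times)$. It is tame by Wilkie's theorem~\cite{Wilkie96}. The formula $\forall y\,\eH(yy)=\eH(yx)$ says that $x$ has entropy zero, that is, that $x$ is constant. So $\{D\}$ is faithful at every size by Proposition~\ref{prop:invariance}. Theorem~\ref{thm:levels} yields
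\[
\SOR(+,\times,\{D\})\equiv\FO(\{D\},\bn)\le\FO(\eH,\bn)\le\SOR(+,\times,\log).
\]
The last inclusion is \cite[Thm.~16]{HHKMMV}; it also follows from Proposition~\ref{prop:upper} by writing out the entropies. This proves the equivalences. The strict inclusion follows from Corollary~\ref{cor:small}, since $D$ is not definable in $\SOR(+,\times)$. \qed
\end{proof}

\section{Conclusion}

Among the atoms definable in $\SOR(+,\times)$, faithfulness and nonlinearity decide exactly when the Boolean negation yields that whole logic. The same method identifies the logics of marginal identity and of entropy with the Boolean negation. Two questions remain. Part~3 of Theorem~\ref{thm:levels} assumes tameness, and we do not know a criterion for defining independence from atoms that are not tame. Also, our necessity proofs use open formulas, so they do not determine which atoms suffice when only sentences are compared.

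\end{document}
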